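# How Many Projections Must Interact? The Polarization Order of Permutation Invariant Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PINE architecture projects a set of $N$ vectors in $\mathbb R^M$ onto several lines, pools each projection separately, and combines the results. Its analysis uses a polarization lemma, according to which every permutation invariant polynomial is a sum of terms involving one projection each. That lemma is false, so we ask how many projections per term are needed. The classical theory of multisymmetric polynomials shows that $N$ suffice. We prove that for every fixed $M\ge2$ the least number is
$$\Theta\big(N^{\,1-1/(M^2-M+1)}\big).$$
This is $N^{2/3}$ in the plane and $N^{6/7}$ in three dimensions. The lower bound persists for arbitrary smooth terms, and the numbers add over the node types of a heterogeneous neighborhood. Equivalently, the least degree of an algebraic differential equation satisfied by all products of $r$ ridge functions has order $r^{1+1/(M^2-M)}$.

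## 1 Introduction

A function of a node's neighborhood should not depend on the order in which the neighbors are listed. If the neighbors are the columns of $X\in\mathbb R^{M\times N}$, a simple way to ensure this is to form a *slice* $\mathbf a^\top X$ and apply a symmetric function of its $N$ entries. The PINE network of Gui et al. [1] is built from such features.

Lemma A.4 of [1] states that every permutation invariant polynomial can be written as $\sum_t f_t(\mathbf a_t^\top X)$ with symmetric polynomials $f_t$. This fails already for $M=N=2$. Cayley's operator $\partial_{11}\partial_{22}-\partial_{12}\partial_{21}$ annihilates every $f(\mathbf a^\top X)$, but sends the invariant $(\det X)^2$ to $6\det X$. The representation theorem of [1] is unaffected, since it only needs symmetric polynomials of slices to generate the invariants as an algebra. Different slices must therefore be multiplied together, which leads to our question: *how many slices have to meet in a single term?*

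We call this number the **polarization order**. We show that it

- has order $N^{1-1/(M^2-M+1)}$ for every fixed $M\geq 2$;
- cannot be lowered by allowing smooth terms, and is additive over node types;
- determines the least degree of an equation for products of ridge functions.

**Notations:**

- $X=[z_1,\dots,z_N]$, $d=M-1$, and $\mathbb N=\{0,1,\dots\}$.
- $R$ is the ring of real polynomials in $X$ that are invariant under permutations of the columns.
- For $f\in\mathbb R[z]$, the *power sum* of $f$ is $p(f)=\sum_n f(z_n)$.
- When one coordinate is singled out, we write $z=(y,x)$ with $x\in\mathbb R^d$.
- $c,C,C_0,C_1,\dots$ are positive constants depending only on $M$. The values of $c$ and $C$ may change between occurrences.

## 2 Related Work

**Invariant networks.** Sum pooling was studied as a universal architecture by Zaheer et al. [2]. Yarotsky [3] brought the theorems of Hilbert and Weyl [4] into the subject, and [1] treats several types of elements. Weyl's general polarization theorem reduces invariants of any number of rows to invariants of $N$ rows that are permuted together. Here each row is pooled separately.

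**Multisymmetric polynomials.** Generators and relations of $R$ are well studied; see Vaccarino [5], Domokos [6] and Rydh [7]. Products of at most $N$ power sums span $R$, so the polarization order is at most $N$. We know of no earlier sublinear upper bound, and of no earlier lower bound that grows with $N$ for fixed $M$. Our upper bound starts from the Newton relations, which define $R$ [5].

**Separation by projections.** Almost every list of $O(M\log N\log\log N)$ directions determines all $N$-point multisets. This is due to Matoušek, Přívětivý and Škovroň [8] in the plane, and to Lester and Sørensen [9], building on work of Hair and Sahai, in general. Our lower bound shows that polynomial or smooth representation needs polynomially many directions, even when each term chooses its own.

**Ridge functions and interpolation.** See [10] for sums of ridge functions. Counting the parameters of their polynomial projections is an idea used by Maiorov [11]. We also use coalescing nodes, as in de Boor and Ron [12], and a variable-by-variable interpolation argument modeled on the Schwartz–Zippel lemma with multiplicities [13].

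## 3 The Polarization Order

We first define the quantity, then state the main theorem and two consequences. All proofs are in Appendix A.

### 3.1 Partial permutation invariant functions of slices

Following [1], a function of $r$ row vectors is *partial permutation invariant* if it is unchanged when the entries of any one row are permuted.

**Definition 3.1** *[Polarization order].* An *$r$-slice term* is a function
$$h(\mathbf a_1^\top X,\dots,\mathbf a_r^\top X),\qquad \mathbf a_1,\dots,\mathbf a_r\in\mathbb R^M,$$
with $h$ partial permutation invariant. It is called polynomial or smooth if $h$ is. Let $F_r\subseteq R$ be the span of all polynomial $r$-slice terms, with $F_0=\mathbb R$. The *polarization order* $r(M,N)$ is the least $r$ with $F_r=R$.

The directions may vary from term to term, and neither the number of terms nor their degrees is restricted. Averaging monomials shows that $F_r$ is spanned by the products $\prod_{b=1}^r f_b(\mathbf a_b^\top X)$ with symmetric polynomials $f_b$. Clearly $r(1,N)=1$.

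### 3.2 The representation theorem

The direct approach writes an invariant in terms of products of power sums and spends one slice on each factor. This gives $r(M,N)\le N$. It is wasteful, because one slice can supply any number of factors. The following theorem determines how much can be saved.

**Theorem 3.2** *[Representation with few interacting slices].* For every $M\ge2$ there are $c,C>0$ such that, for all $N\geq 1$,
$$cN^{\rho}\le r(M,N)\le CN^{\rho},\qquad \rho=1-\frac1{M^2-M+1}.$$

For a heterogeneous neighborhood $(X_1,\dots,X_K)$ with $X_k\in\mathbb R^{M_k\times N_k}$, we let each slice of a term come from any one of the $X_k$. The targets are the polynomials invariant under separate column permutations of the $X_k$.

**Corollary 3.3** *[Several types and smooth terms].* Put $r^*=\sum_k r(M_k,N_k)$. Every target is a sum of polynomial $r^*$-slice terms. If $r<r^*$, there is a constant-coefficient differential operator $P(\partial)$ such that $P(\partial)f(0)=0$ for all smooth $r$-slice terms $f$, but not for all targets $f$.

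In particular, consider PINE networks with a smooth activation in which each outer hidden unit reads fewer than $r^*$ directions. Whatever their width, they cannot approximate every target together with its derivatives at the origin.

A *ridge polynomial* is a polynomial $g(\mathbf a^\top z)$ with $g$ univariate.

**Corollary 3.4** *[Products of ridge functions].* For fixed $M\ge2$, the least degree of a nonzero polynomial in Taylor coefficients that vanishes on all products of $r$ ridge polynomials is $\Theta\big(r^{1+1/(M^2-M)}\big)$.

These products are closed under translation, so such a polynomial is the same thing as an autonomous algebraic differential equation that they all satisfy. Its differential order is unrestricted.

## 4 Conclusion and Future Work

The one-slice polarization lemma becomes true when each term uses on the order of $N^{1-1/(M^2-M+1)}$ slices, and no smaller order suffices. The result concerns exact representation and approximation with derivatives. Our constants depend on $M$, and the obstruction in the lower bound comes from a dimension count. It remains to find an explicit obstruction and to treat $M$ growing with $N$.

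## Appendix A. Polynomials in Few Slices

### A.1 Definitions and basic facts

**Lemma A.1** *[Power sums and duality].*

(a) $F_rF_{r'}\subseteq F_{r+r'}$, and $p(f)\in F_1$ for every $f$.

(b) $R$ is spanned by products of at most $N$ power sums of nonconstant monomials.

(c) $F_r\ne R$ if and only if some nonzero form of degree $N$, in finitely many coefficients of $g\in\mathbb R[z]$, vanishes on all products of $r$ ridge polynomials.

*Proof.* (a) The first assertion is immediate. The second holds because powers of linear forms span $\mathbb R[z]$.

(b) $R$ is spanned by the sums $\sum f_1(z_{n_1})\cdots f_q(z_{n_q})$ over distinct indices, with $q\le N$ and nonconstant monomials $f_i$. Such a sum differs from $\prod_i p(f_i)$ by sums of the same kind with smaller $q$. Induct on $q$.

(c) $R$ is the space of symmetric tensors in $\mathbb R[z]^{\otimes N}$, so it is spanned by the elements $g^{\otimes N}=\prod_n g(z_n)$. The same fact in one variable shows that $F_r$ is spanned by the $g^{\otimes N}$ with $g$ a product of $r$ ridge polynomials. Forms as in the statement are exactly the maps $g\mapsto\chi(g^{\otimes N})$, where $\chi$ is a functional on $R$ supported in finitely many degrees. Since $F_r$ is graded, it is proper exactly when such a $\chi\ne0$ annihilates it. ∎

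Let $\mathfrak m\subset R$ be the ideal of invariants without constant term. Put
$$G=\bigoplus_{q\ge0}G_q,\qquad G_q=\mathfrak m^q/\mathfrak m^{q+1}.$$
For a nonconstant monomial $f$, write $\bar p(f)$ for the class of $p(f)$ in $G_1$. These classes generate $G$.

Both halves of the proof use weighted power sums. Take scalar variables $\kappa_1,\dots,\kappa_q$ and $d$-tuples of variables $\xi_1,\dots,\xi_q$, and set
$$Q_q(h)=\sum_{a=1}^q\kappa_a h(\xi_a),\qquad h\in\mathbb R[x].$$
We write $\xi^{\boldsymbol\alpha}=\prod_a\xi_a^{\alpha_a}$. An *alternant* is a determinant $\det(\xi_a^{\omega_b})_{a,b\le q}$ with distinct $\omega_b\in\mathbb N^d$. Alternants are nonzero and homogeneous, and they span the polynomials that are alternating in $\xi_1,\dots,\xi_q$.

### A.2 Proof of Theorem 3.2: upper bound

The plan is as follows. With $O(s^d)$ slices we obtain, all at once, the power sums of a family of "thin" monomials. Modulo these, we show that a nonzero product has $O((N/s)^{M/d})$ factors, each of which costs one more slice. We then balance the two costs.

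#### A.2.1 Relations among products of power sums

Single out a coordinate $y$. Define linear maps into $\mathfrak m^q$ by
$$\Lambda_{q,\nu}(\kappa^\beta\xi^{\boldsymbol\alpha})=\sum_{\substack{k_1+\dots+k_q=\nu\\ k_a\ge1}}\ \prod_{a=1}^q k_a^{\beta_a}\,p(y^{k_a}x^{\alpha_a}),\qquad\beta\in\mathbb Z^q .$$
They are invariant under permutations of the pairs $(\kappa_a,\xi_a)$.

**Lemma A.2** *[Moment relations].* Let $\nu>N$, $l\ge1$ and $\beta\in\{0,\dots,l-1\}^q$. For every alternant $\Delta$ and every $f\in\mathbb R[\xi]$,
$$\Lambda_{q,\nu}(\kappa^\beta f\Delta^{2l})\in\mathfrak m^{q+1}.$$

*Proof.* Let $\theta=\sum_i t_ih_i$ be a finite sum, with $h_i\in\mathbb R[x]$ and formal variables $t_i$. We have
$$\prod_{n=1}^N\big(1-\tau y_ne^{\theta(x_n)}\big)=\exp\Big(-\sum_{k\ge1}\frac{\tau^k}{k}\,p(y^ke^{k\theta})\Big).$$
The coefficient of $\tau^\nu$ on the left is zero. Hence
$$\sum_{j=1}^{\nu}\frac{(-1)^j}{j!}\,\Lambda_{j,\nu}\Big(\frac{\exp Q_j(\theta)}{\kappa_1\cdots\kappa_j}\Big)=0. \tag{1}$$
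By comparing coefficients in the $t_i$, we may replace $\exp Q_j(\theta)$ in (1) by any polynomial expression in the $Q_j(h)$, the same expression being used for all $j$.

Let $\Delta,\Delta'$ be alternants with exponents $\omega_b,\omega'_b$, and let $T$ be any such expression. Use
$$\det\big(Q_j(x^{\omega_b+\omega'_{b'}})\big)_{b,b'\le q}\cdot T .$$
The matrix factors as $W^\top\operatorname{diag}(\kappa)W'$, where $W=(\xi_a^{\omega_b})$ and $W'=(\xi_a^{\omega'_b})$ have size $j\times q$. Its determinant is zero for $j<q$ and equals $\kappa_1\cdots\kappa_q\Delta\Delta'$ for $j=q$. The terms of (1) with $j>q$ lie in $\mathfrak m^{q+1}$. Therefore
$$\Lambda_{q,\nu}(\Delta\Delta'T)\in\mathfrak m^{q+1}. \tag{2}$$

Let $\mathcal A$ be the algebra generated by $\mathbb R[\xi]$ and the $Q_q(h)$. It is spanned by the products $gT$ with $g\in\mathbb R[\xi]$. Since $\Delta^2T$ is symmetric, replacing $g$ by its symmetrization does not change $\Lambda_{q,\nu}(g\Delta^2T)$. After this replacement $g\Delta$ is a combination of alternants, so (2) gives
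$$\Lambda_{q,\nu}(\Delta^2\mathcal A)\subseteq\mathfrak m^{q+1}.$$

Finally, take $j=q$ and new variables $u_a$. The matrix $W^\top\operatorname{diag}(\kappa_a+u_a)W$ has entries in $\mathcal A[u]$ and determinant $\Delta^2\prod_a(\kappa_a+u_a)$. Thus $\Delta^2\prod_{a\in I}\kappa_a\in\mathcal A$ for every subset $I$, and
$$\kappa^\beta f\Delta^{2l}=\Delta^2f\prod_{i=1}^{l-1}\Big(\Delta^2\prod_{a:\,\beta_a\ge i}\kappa_a\Big)\in\Delta^2\mathcal A. \qquad ∎$$

**Lemma A.3** *[Few factors at each scale].* Let $\chi$ be a linear functional on $G_m$ that is nonzero on some product of $m$ generators. Then $\chi$ is nonzero on a product $\prod_{a=1}^m\bar p(y^{k_a}x^{\alpha_a})$ that has the same total degree, the same degree in $y$, and the following property.

For all positive integers $D_0,\dots,D_d$ with $V:=D_0D_1\cdots D_d\ge5\cdot2^dN$, the number of indices $a$ satisfying
$$D_0\le k_a<2D_0,\qquad \alpha_{a,i}+1\ge D_i\quad(1\le i\le d) \tag{3}$$
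is at most $16N(5N/V)^{1/d}+N/D_0$.

*Proof.* Consider the finitely many products of $m$ generators with the two prescribed degrees, and write $\chi(\mathbf k,\boldsymbol\alpha)$ for the values of $\chi$ on them. Fix a monomial order on $\mathbb R[\xi_1,\dots,\xi_m]$. Among the pairs with $\chi(\mathbf k,\boldsymbol\alpha)\ne0$, first make $\xi^{\boldsymbol\alpha}$ as small as possible. Then make the decreasing rearrangement of $\mathbf k$ lexicographically as large as possible. We show that this product works.

Lemma A.2 with $q=1$ and $\Delta=1$ gives $k_a\le N$ for all $a$. So we may assume $D_0\le N$. Put
$$q=\lceil 2N/D_0\rceil+2,\qquad l=\big\lfloor\tfrac12(V/5N)^{1/d}\big\rfloor,\qquad J=\lceil4D_0/l\rceil .$$
Then $q\le5N/D_0$, $l\ge1$, and $(2l)^dq\le D_1\cdots D_d$. Also $l\ge\frac14(V/5N)^{1/d}$, so it suffices to bound the number of indices by $JN/D_0$.

Suppose instead that a set $A$ of $\lfloor JN/D_0\rfloor+1$ indices satisfies (3). Then
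$$D_0|A|>JN,\qquad |A|\le Jq/2 .$$
Let $\mathbf k'$ range over the tuples that agree with $\mathbf k$ outside $A$, are positive on $A$, and have the same sum as $\mathbf k$. Define
$$\phi(\lambda)=\sum_{\mathbf k'}\chi(\mathbf k',\boldsymbol\alpha)\prod_{a\in A}\lambda_a^{k'_a}.$$
This polynomial is nonzero. It has degree less than $2D_0$ in each variable, because an entry $k'_a\ge2D_0$ with $a\in A$ would contradict the maximality of $\mathbf k$.

*Step 1: vanishing moments.* Let $I\subseteq A$ with $1\le|I|\le q$. Fix the entries of $\mathbf k'$ outside $I$, and suppose that the resulting sum $\nu=\sum_{a\in I}k'_a$ exceeds $N$. We claim that
$$\sum_{(k'_a)_{a\in I}}\chi(\mathbf k',\boldsymbol\alpha)\prod_{a\in I}(k'_a)^{\beta_a}=0\qquad\text{whenever } 0\le\beta_a<l \text{ for all } a \in I. \tag{4}$$

The box $\{\omega\in\mathbb N^d:2l\omega_i\le D_i-1\text{ for all }i\}$ has $\prod_i\lceil D_i/2l\rceil\ge q$ points. Choose an alternant $\Delta$ in $(\xi_a)_{a\in I}$ with exponents in this box. By (3), the leading monomial of $\Delta^{2l}$ divides $\prod_{a\in I}\xi_a^{\alpha_a}$. Hence, for some monomial $f$,
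$$f\Delta^{2l}=\prod_{a\in I}\xi_a^{\alpha_a}+\text{a combination of smaller monomials of the same degree}.$$
Apply Lemma A.2, multiply by the factors indexed outside $I$, and apply $\chi$. The smaller monomials contribute zero by the minimality of $\boldsymbol\alpha$. This proves (4).

*Step 2: a nonvanishing derivative.* There are $\beta_a\in\{0,\dots,l-1\}$ and nodes $b_a\in\{1,\dots,J\}$, with no node used more than $q$ times, such that
$$\Big(\prod_{a\in A}(\lambda_a\partial_{\lambda_a})^{\beta_a}\phi\Big)\big((b_a)_{a\in A}\big)\ne0. \tag{5}$$
To find them, treat the variables one at a time, keeping the remaining polynomial nonzero. At each stage fewer than $Jq/2$ variables have been assigned, so more than $J/2$ nodes are still available. If every available choice gave zero, the current polynomial would vanish to order $l$ at each of these nodes. Its degree in the current variable would then exceed $Jl/2\ge2D_0$, which is impossible.

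*Step 3: contradiction.* Let $I_b=\{a:b_a=b\}$. Expand (5) and group the terms by the numbers $\nu_b=\sum_{a\in I_b}k'_a$, $1\le b\le J$. Within each group the factor $\prod_b b^{\nu_b}$ is constant. Since $\sum_b\nu_b\ge D_0|A|>JN$, some $\nu_b$ exceeds $N$. Summing first over the entries in that $I_b$ and using (4), we find that the group contributes zero. This contradicts (5). ∎

#### A.2.2 Thin monomials

For an integer $s\ge1$, let
$$\mathcal D=\Big\{\alpha\in\mathbb N^d:\ \max_i(\alpha_i+1)^{1/2}\prod_i(\alpha_i+1)\le s^{d+1/2}\Big\}.$$
This set is closed under decreasing coordinates. Call a nonconstant monomial *thin* if, for at least one of the $M$ choices of $y$, it equals $y^kx^\alpha$ with $\alpha\in\mathcal D$. Every other nonconstant monomial has degree at least $s$. Let $B\subseteq R$ be the algebra generated by the power sums of thin monomials.

**Lemma A.4** *[Coalescing directions].* $|\mathcal D|\le Cs^d$ and $B\subseteq F_{M|\mathcal D|}$.

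*Proof.* At most $s^d$ exponents have $\max_i(\alpha_i+1)\le s$. For $j\ge0$, an element of $\mathcal D$ with $2^js<\max_i(\alpha_i+1)\le2^{j+1}s$ satisfies $\prod_i(\alpha_i+1)\le2^{-j/2}s^d$. With $\eta=1/(8d)$, the number of these is at most
$$\sum_{1\le n_1,\dots,n_d\le2^{j+1}s}\Big(\frac{2^{-j/2}s^d}{n_1\cdots n_d}\Big)^{1-\eta}\le C(2^{-j/2}s^d)^{1-\eta}(2^js)^{d\eta}\le C2^{-j/4}s^d .$$
Summing over $j$ gives the first assertion.

For $\epsilon\ne0$, consider the linear forms $y+\epsilon v^\top x$, for all $v\in\mathcal D$ and all choices of $y$. The power sums of their powers generate an algebra contained in $F_{M|\mathcal D|}$. For $\alpha\in\mathcal D$, finite differences give
$$\lim_{\epsilon\to0}\epsilon^{-|\alpha|}\sum_{0\le v\le\alpha}(-1)^{|\alpha-v|}\binom\alpha v(y+\epsilon v^\top x)^{k+|\alpha|}=\frac{(k+|\alpha|)!}{k!}\,y^kx^\alpha .$$
So every element of $B$ is a limit of elements of $F_{M|\mathcal D|}$ of bounded degree. Finite-dimensional subspaces are closed, and the second assertion follows. ∎

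Let $\bar G$ be the quotient of $G$ by the ideal generated by the $\bar p(f)$ with $f$ thin.

**Lemma A.5** *[Nilpotency].* There is $C_0$ such that, if $C_0N^{1/M}\le s\le N$, every nonzero product of generators in $\bar G$ has at most $C\mu$ factors, where $\mu=(N/s)^{M/d}$.

*Proof.* Take a nonzero product with $m\ge1$ factors and total degree $w$. No factor is thin, so $w\ge sm$. We first construct a nonzero product, possibly empty, whose parameters satisfy
$$m-C\mu\,(sm/w)^{1/(3d)}\le m'\le m,\qquad w'\le\Big(1-\frac1{2M}\Big)w. \tag{6}$$

Choose $y$ so that the product has degree at least $w/M$ in $y$. Choose a functional on $G_m$ that factors through $\bar G$ and is nonzero on the product. Replace the product by the one given by Lemma A.3. It is still nonzero in $\bar G$.

Call a factor *heavy* if
$$4Mk_a\ge k_a+|\alpha_a|+w/m .$$
The remaining factors have combined degree at most $w/(2M)$ in $y$. So deleting the heavy factors lowers the total degree by at least $w/(2M)$, and it leaves a nonzero product.

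To count the heavy factors, assign to each of them the powers of two determined by
$$D_0\le k_a<2D_0,\qquad D_i\le\alpha_{a,i}+1<2D_i ,$$
and put $t=D_0/s$. Heaviness gives
$$t\ge\frac{w}{8Msm}\ge\frac1{8M},\qquad D_i\le8MD_0 .$$
Since $\alpha_a\notin\mathcal D$, it follows that
$$D_1\cdots D_d\ge c\,s^dt^{-1/2},\qquad V\ge c\,s^Mt^{1/2}.$$
If $C_0$ is large, then $V\ge5\cdot2^dN$. By Lemma A.3, each tuple $(D_0,\dots,D_d)$ is assigned to at most
$$C\mu t^{-1/(2d)}+(N/s)t^{-1}\le C\mu t^{-1/(2d)}$$
factors. The same inequalities give $cD_0t^{-d-1/2}\le D_i\le8MD_0$. Hence at most $C\log^d(2+t)$ tuples occur for each $D_0$. Summing over the dyadic values $t\ge w/(8Msm)$ bounds the number of heavy factors by $C\mu(sm/w)^{1/(3d)}$. This proves (6).

Now start from a nonzero product with parameters $(m_0,w_0)$. Iterate (6) until the first index $T$ with $m_T<m_0/2$. This index exists, because $w_i$ decreases geometrically and $w_i\ge sm_i$. Since $w_{T-1}\ge sm_0/2$, we have
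$$\frac{sm_{T-1-i}}{w_{T-1-i}}\le2\Big(1-\frac1{2M}\Big)^i\qquad(0\le i<T).$$
Adding the losses in (6) gives $m_0/2<m_0-m_T\le C\mu$. ∎

#### A.2.3 Proof of the upper bound

Since $r(M,N)\le N$, we may assume that $N$ is large. Put $s=\lceil N^{M/(M^2-M+1)}\rceil$. The exponent lies strictly between $1/M$ and $1$, so Lemma A.5 applies. Both $s^d$ and $(N/s)^{M/d}$ are $O(N^\rho)$. Thus there is $m\le CN^\rho$ with $\bar G_q=0$ for all $q\ge m$.

Let $\mathfrak a\subset R$ be the ideal generated by the thin power sums. Then $\mathfrak m^q\subseteq\mathfrak a+\mathfrak m^{q+1}$ for all $q\ge m$. These ideals are homogeneous, and $\mathfrak m^q$ is zero in degrees below $q$. Hence $\mathfrak m^m\subseteq\mathfrak a$.

It follows that $R=E+\mathfrak a$, where $E$ is spanned by the products of fewer than $m$ power sums of monomials. By induction on the degree, $R=BE$. Lemmas A.1 and A.4 now give
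$$r(M,N)\le M|\mathcal D|+m\le CN^\rho. \qquad ∎$$

### A.3 Proof of Theorem 3.2: lower bound

We construct an equation as in Lemma A.1(c). Taking logarithms turns products of ridge functions into sums, so we look for a form in the coefficients of $\log g$. The difficulty is to keep its degree in the coefficients of $g$ small. Weierstrass preparation reduces this to linear conditions, and we show that these conditions span a small space.

Fix $k\ge1$, and let $U$ be spanned by the monomials $y^nx^\alpha$ with $1\le n\le k$ and $|\alpha|\le k$. Then $\dim U\ge k^M/d!$. Let $\pi$ be the coordinate projection from power series onto $U$, and put
$$L_\lambda=\pi\log\big(1-y\lambda(x)\big),\qquad\lambda\in\mathbb R[[x]].$$
Powers and products of elements of $U$ are taken in the symmetric algebra of $U$.

#### A.3.1 Lowering the degree

**Lemma A.6** *[Degree drop].* Let $1\le j\le m$, and let $\Phi$ be a linear functional on $\operatorname{Sym}^mU$ that annihilates $L_\lambda^j\cdot\operatorname{Sym}^{m-j}U$ for every $\lambda$. Then
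$$\Psi(f)=\Phi\big((\pi\log(1+f))^m\big),\qquad f(0)=0,$$
has degree at most $2kj$ as a polynomial in the coefficients of $f$.

*Proof.* The polynomials $f$ with $\partial_yf(0)\ne0$ are dense. It therefore suffices to show, for such $f$, that $\Psi(f/\epsilon)$ has a pole of order at most $2kj$ at $\epsilon=0$.

Formal Weierstrass preparation gives
$$\epsilon+f(y,x)=\big(y-\varphi(x,\epsilon)\big)H(y,x,\epsilon),$$
where $\varphi\in\mathbb R[[x,\epsilon]]$ and $H$ is a unit. Setting $y=0$ and $x=0$ gives $\epsilon=-\varphi(0,\epsilon)H(0,0,\epsilon)$. So $\varphi(0,\epsilon)$ has order exactly one. Over the field $\mathbb R((\epsilon))$, with $\lambda=1/\varphi$, we obtain
$$1+\frac f\epsilon=\big(1-y\lambda\big)\cdot\frac{\varphi(x,\epsilon)}{\varphi(0,\epsilon)}\cdot\frac{H(y,x,\epsilon)}{H(0,0,\epsilon)} .$$
The middle factor does not involve $y$, so $\pi$ annihilates its logarithm. Hence $\pi\log(1+f/\epsilon)=L_\lambda+u$, where $u$ has no pole.

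The coefficient of $y^nx^\alpha$ in $L_\lambda$ is $-\frac1n[x^\alpha]\varphi^{-n}$. It has a pole of order at most $n+|\alpha|\le2k$. The hypothesis on $\Phi$ is a polynomial identity in the coefficients of $\lambda$, so it remains valid over $\mathbb R((\epsilon))$. Thus only terms with fewer than $j$ factors $L_\lambda$ survive in $\Phi((L_\lambda+u)^m)$. ∎

#### A.3.2 Counting the conditions

We use the inequality $(1-e^{-t})^{-1}\le1+1/t$ for $t>0$. In particular, $\sum_{\alpha\in\mathbb N^d}e^{-|\alpha|/k}\le(2k)^d$.

**Lemma A.7** *[Weighted multisets].* Give a countable set weights $w_i\in(0,1]$ with sum at most $Z$. Give each multiset the product of the weights of its members. For $1\le n\le Z$, the multisets of size $n$ have total weight at most $(2eZ/n)^n$.

*Proof.* With $\tau=n/(2Z)\le\frac12$, the total is at most $\tau^{-n}\prod_i(1-\tau w_i)^{-1}\le\tau^{-n}e^{2\tau Z}$. ∎

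**Lemma A.8** *[Conditions for the degree drop].* If $1\le j\le k^d$, the span $\mathcal L$ of all $L_\lambda^j$ satisfies
$$\dim\mathcal L\le jk\,\big(C_1k^M/j^{M/d}\big)^j .$$

*Proof.* By continuity, it suffices to use $\lambda=\lambda_0e^{\theta}$ with $\lambda_0\ne0$ and $\theta(0)=0$. The coefficient of $\bigotimes_a y^{n_a}x^{\alpha_a}$ in $L_\lambda^{\otimes j}$ is
$$\frac{(-1)^j\lambda_0^{n_1+\dots+n_j}}{n_1\cdots n_j}\,[\xi^{\boldsymbol\alpha}]\exp Q_j(\theta)\Big|_{\kappa=(n_1,\dots,n_j)} .$$
Let $\mathcal T\subset\mathbb R[\kappa,\xi]$ be spanned by the products $\prod_iQ_j(x^{\gamma_i})$ with $\gamma_i\ne0$ and $\sum_i|\gamma_i|\le jk$. Separating the values of $n_1+\dots+n_j$ shows that $\mathcal L$ lies in a sum of at most $jk$ linear images of $\mathcal T$. So $\dim\mathcal L\le jk\dim\mathcal T$.

*The rank over $\mathbb R(\xi)$.* List the nonzero exponents in $\mathbb N^d$ as $\omega_1,\omega_2,\dots$ in order of nondecreasing degree. Since $b\le(|\omega_b|+1)^d$, we have $|\omega_b|\ge b^{1/d}/2$. Alternants are nonzero, so $Q_j(x^{\omega_1}),\dots,Q_j(x^{\omega_j})$ form a basis of the linear forms in $\kappa$ over $\mathbb R(\xi)$.

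Every later $Q_j(x^\omega)$ is thus an $\mathbb R(\xi)$-combination of these $j$ forms, whose exponents have degree at most $|\omega|$. Consequently $\mathcal T$ lies in the $\mathbb R(\xi)$-span of the products
$$\prod_{b\le j}Q_j(x^{\omega_b})^{\beta_b},\qquad\sum_b\beta_b|\omega_b|\le jk .$$
The number $n_0$ of these products satisfies
$$n_0\le e^j\prod_{b\le j}\big(1-e^{-|\omega_b|/k}\big)^{-1}\le e^j\prod_{b\le j}\frac{3k}{b^{1/d}}\le\Big(\frac{Ck}{j^{1/d}}\Big)^j .$$

*The dimension over $\mathbb R$.* Regard the elements of $\mathcal T$ as polynomials in $\xi$ with coefficients in $\mathbb R[\kappa]$, and fix a monomial order. Elements with a common leading monomial and $\mathbb R$-independent leading coefficients are independent over $\mathbb R(\xi)$. To see this, clear denominators in a relation and inspect its largest monomial. So each leading monomial contributes at most $n_0$ to $\dim\mathcal T$.

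The elements of $\mathcal T$ are symmetric in the pairs $(\kappa_a,\xi_a)$. A leading monomial is therefore the largest in its $S_j$-orbit. These orbits are multisets of $j$ exponents of total degree at most $jk$. For the weights $e^{-|\alpha|/k}$, each such multiset has weight at least $e^{-j}$. By Lemma A.7 with $Z=(2k)^d$, there are at most $(Ck^d/j)^j$ of them. Multiplying by $n_0$ proves the lemma. ∎

**Lemma A.9** *[Conditions for ridge sums].* Let $1\le r\le k^d$ and $m=2r$. Let $\mathcal S$ be the span of all $u^m$, where
$$u=\pi\sum_{b=1}^r\sum_{n=1}^{2k}t_{b,n}(y+v_b^\top x)^n,\qquad t_b\in\mathbb R^{2k},\ v_b\in\mathbb R^d .$$
Then $\dim\mathcal S\le(C_2k^{d+2}/r)^r$.

*Proof.* The vector $u^m$ is a polynomial in $(t,v)$. It is homogeneous of degree $m$ in $t$, has degree at most $km$ in $v$, and is symmetric in the $r$ pairs $(t_b,v_b)$. Its coefficients span $\mathcal S$. So $\dim\mathcal S$ is at most the number of multisets of $r$ pairs $(\beta,\alpha)\in\mathbb N^{2k}\times\mathbb N^d$ with $\sum|\beta|=m$ and $\sum|\alpha|\le km$.

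Give a pair the weight $(2k)^{-|\beta|}e^{-|\alpha|/k}$. These weights sum to at most $4(2k)^d$, and each multiset being counted has weight at least $(2ek)^{-m}$. Lemma A.7 bounds the count by $(2ek)^{2r}\big(8e(2k)^d/r\big)^r$. ∎

#### A.3.3 Proof of the lower bound

With constants $C_3,C_4\geq 1$ to be chosen, put
$$m=2r,\qquad k=\lceil C_3r^{1/d}\rceil,\qquad j=\lceil C_4r^{d/M}\rceil .$$
For large $r$ we have $j\le r\le k^d$. The formula $\dim\operatorname{Sym}^mU=\binom{\dim U+m-1}{m}$ gives
$$\dim\operatorname{Sym}^mU\ge\Big(\frac{\dim U}{m}\Big)^m,\qquad\frac{\dim\operatorname{Sym}^{m-j}U}{\dim\operatorname{Sym}^mU}\le\Big(\frac m{\dim U}\Big)^j .$$
By Lemmas A.8 and A.9, we can choose $C_3$ and $C_4$ so that
$$\frac{\dim\mathcal S}{\dim\operatorname{Sym}^mU}\le\Big(\frac{4(d!)^2C_2\,r}{k^d}\Big)^r\le4^{-r},$$
$$\frac{\dim(\mathcal L\cdot\operatorname{Sym}^{m-j}U)}{\dim\operatorname{Sym}^mU}\le jk\Big(\frac{2\,d!\,C_1r}{j^{M/d}}\Big)^j\le jk\,2^{-j}.$$
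For large $r$ these two bounds sum to less than one. Hence some functional $\Phi\ne0$ annihilates both spaces.

The polynomial $\Psi$ of Lemma A.6 has degree at most $2kj$. It is nonzero, because $\pi\log(1+f)$ takes every value in $U$, and $m$-th powers span $\operatorname{Sym}^mU$. For $N\ge2kj$, the expression
$$g(0)^N\,\Psi\big(g/g(0)-1\big)$$
is therefore a nonzero form of degree $N$ in finitely many coefficients of $g$.

Let $g=\prod_{b\le r}g_b(\mathbf a_b^\top z)$. Suppose first that every $g_b(0)$ is nonzero and every $\mathbf a_b$ has a nonzero $y$-component. Then $\pi\log(g/g(0))$ is one of the vectors $u$ in Lemma A.9, so the form vanishes at $g$. By continuity, it vanishes on all products of $r$ ridge polynomials.

By Lemma A.1(c), $r(M,N)>r$ whenever $r$ is large and $N\ge2kj$. Now $2kj\le Cr^{1/d+d/M}$, and
$$\frac1d+\frac dM=\frac{M^2-M+1}{M^2-M}=\frac1\rho .$$
This gives $r(M,N)\ge cN^\rho$ for large $N$. The remaining values of $N$ are covered by $r(M,N)\ge1$, which completes the proof of Theorem 3.2. ∎

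### A.4 Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* Write $R^{(k)}$ and $F^{(k)}_r$ for the spaces belonging to type $k$. The targets form $\bigotimes_kR^{(k)}$, and the polynomial $r$-slice terms span
$$\sum_{r_1+\dots+r_K=r}\ \bigotimes_kF^{(k)}_{r_k}. \tag{7}$$
For $r=r^*$ this is the whole space.

For each $k$, choose a nonzero functional $\chi_k$ on $R^{(k)}$ that is supported in one degree and annihilates $F^{(k)}_{r(M_k,N_k)-1}$. If $r<r^*$, every summand of (7) has some $r_k<r(M_k,N_k)$. Hence the nonzero functional $\bigotimes_k\chi_k$ annihilates (7).

This functional is supported in one degree, so it is the restriction of a map $f\mapsto P(\partial)f(0)$. The Taylor polynomials at zero of a smooth partial permutation invariant function are again partial permutation invariant. So the map annihilates all smooth $r$-slice terms as well. ∎

*Proof of Corollary 3.4.* Products of $r$ ridge polynomials form a cone, so it suffices to consider homogeneous equations. By Lemma A.1(c), their least degree is $\min\{N:r(M,N)>r\}$. By Theorem 3.2 this is $\Theta(r^{1/\rho})$, and $1/\rho=1+1/(M^2-M)$. ∎
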